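# Locality Before and After Mixing: Sampling Hamming Slices with Logarithmically Many Fixed Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler has locality $q$ if each output bit is a function of $q$ fixed input bits. For the uniform law on strings of even length $n$ with $n/2$ ones, the least locality at inverse-polynomial error has been known only to lie between $\Omega(\log n)$ and $O(\log^2 n)$. We show that it is $\Theta(\log n)$. Every symmetric law on $\{0,1\}^n$ can be sampled within total variation $\varepsilon$ with locality $O(\log(n/\varepsilon))$, by a map that never leaves the support of the target. The sampler makes each random choice from a constant number of fresh bits. These choices are coarse, and the output law is accurate only after the bits are discarded. For inputs grouped into cells of $w$ bits, we determine the least number of fixed probes for the balanced slice up to an absolute constant: it is $\Theta(1+\log n/\log(2w)+\log(1/\varepsilon)/w)$ for all $w\ge1$ and $\varepsilon\le1/2$.

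## 1. Introduction

How many random bits must one output bit read if the outputs together are to form a uniform string with exactly $n/2$ ones? This *balanced slice* was a central example of Viola (2012), and it remains a test case for local sampling (Filmus et al., 2023; Kane et al., 2024). The natural sampler divides the ones between the two halves of the string and recurses. Each output then depends on $\log n$ random choices of $O(\log n)$ bits each.

**Two ways to judge a coarse choice.** Call the fresh bits behind a choice its *label*. The usual analysis asks every choice to be accurate given the earlier labels, and adds the errors of about $n$ choices. This measures error *before mixing*. But labels are not output, so only the law obtained by averaging over them matters.

Wu (2026) showed that this distinction changes the round complexity of parallel unmasking on the balanced slice. Averaging over a discarded schedule cannot repair an invalid string, but it can remove the unequal weighting of valid ones. In that paper's §4.1, a mixture of coarse grids approximates a law that no single grid approximates. A similar effect appears for locality. Every run of our sampler meets the quota. Every choice is made from a grid of constant size, and the earlier labels select the grid.

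**A five-bit example.** Let the target be three independent bits of mean $1/4$. From shared fair bits $a,b$ and private fair bits $u_1,u_2,u_3$, output $(au_1,\ bu_2,\ (a\oplus b)u_3)$. Given $(a,b)$, the distance from the target is $37/64$ or $27/64$. With $(a,b)$ discarded it is $1/16$, because two shared bits supply precision to three choices.

**The answer on the balanced slice.** Let $L_w(p,\varepsilon)$ be the least number of fixed $w$-bit cells per output needed to sample $p$ within total variation $\varepsilon\le1/2$. For the balanced slice $p_n$ with $n\ge4$,
$$L_w(p_n,\varepsilon)=\Theta\Big(1+\frac{\log n}{\log(2w)}+\frac{\log(1/\varepsilon)}{w}\Big)$$
(Corollary 5). The upper bound is the main result, and it holds for every symmetric law (Theorem 2).

*Table 1. Fixed probes per output for the balanced slice at error $1/n$.*

| cell size | earlier upper bound | earlier lower bound | this paper |
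|---|---|---|---|
| $w=1$ | $O(\log^2n)$ | $\Omega(\log n)$ | $\Theta(\log n)$ |
| $w=\lceil\log n\rceil$ | $O(\log n)$ | no superconstant bound known to us | $\Theta(\log n/\log\log n)$ |

**Related work.** Viola (2012, Thm. 1.6) proved that locality $q$ leaves distance at least $2^{-O(q)}-O(1/n)$ from the balanced slice. Filmus et al. (2023) proved lower bounds for sparse slices. Kane et al. (2024) obtained superconstant bit-locality bounds for dense slices at large error, and later classified the symmetric laws of constant locality (Kane et al., 2025).

The best earlier upper bound that we know for the balanced slice is the $O(\log n\cdot\log(n/\varepsilon))$ of recursive bisection. Switching networks achieve $O(\log n)$ *adaptive* bit probes (Viola, 2012, Lemma 6.4; Czumaj, 2015), but an output can then depend on polynomially many inputs. The cell-probe lower bounds of Yu and Zhan (2024), Alekseev et al. (2026) and Byramji et al. (2026) concern permutations and specially constructed laws.

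Our proofs adapt three older devices. Lemma 1 is a soft-covering lemma (Wyner, 1975; Han and Verdú, 1993), in a many-layer form of the superposition version in Cuff (2013). The splitting of a kernel into dyadic boxes follows Li and El Gamal (2017). The converse begins by fixing the most-read cells, as in Viola (2012).

## 2. Model

**Samplers.** A $(q,w)$-*sampler* maps independent uniform cells of $w$ bits to $\{0,1\}^n$. Each output coordinate is a function of at most $q$ cells, whose addresses are fixed. The number of cells and the computation are unrestricted. Thus $L_1$ is the usual locality. We write $\log$ for the logarithm to base two.

**Targets.** A law on $\{0,1\}^n$ is *symmetric* if it is uniform given the number of ones. For even $n$, $p_n$ is uniform on the strings with $n/2$ ones. Prefix sums are written $S_t=x_1+\dots+x_t$.

**Networks and labels.** A *network* is a finite directed acyclic graph in which each node $v$ draws a *message* from a finitely supported kernel $P_v(\cdot\mid z_{\mathrm{pa}(v)})$, given its parents' messages. Its law is
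$$P(z)=\prod_vP_v(z_v\mid z_{\mathrm{pa}(v)}).$$
It is *binary* if its edges contain a spanning tree, directed away from a root, in which every node has at most two children. Let $A(v)$ consist of $v$ and all its ancestors in the network.

The *spread* of a law $\pi$ is $\sum_z\pi(z)^{4/5}$. It is at most $N^{1/5}$ for a law on $N$ points, but it can stay bounded on arbitrarily large supports.

**Leakage and shape.** In Wu's terms, error consists of *leakage* outside the target's support and *shape* error within it. The next lemma gives no leakage and small shape error. Only the root label pays for the accuracy, and no label length depends on the number of nodes.

**Lemma 1 (mixing; Appendix A).** *In a binary network, let the root law have spread at most $\Gamma_0$, and let all other kernels have spread at most $\Gamma$. For $\varepsilon\in(0,1)$, give the root a label of $r_0=\lceil5\log(8\Gamma_0/\varepsilon)\rceil$ bits, and every other node a label of $r=\lceil5\log(8\Gamma)\rceil$ bits. There are functions $Z_v(u_{A(v)})$ whose joint law $Q$, for independent uniform labels $u$, satisfies*
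$$\operatorname{supp}Q\subseteq\operatorname{supp}P,\qquad \mathrm{TV}(P,Q)\le\varepsilon .$$

## 3. The balanced slice: a logarithmic sampler and a matching converse

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $n\ge2$, symmetric law $p$ on $\{0,1\}^n$, $w\ge1$ and $\varepsilon\in(0,1/2]$,*
$$L_w(p,\varepsilon)\le C\Big(1+\frac{\log n}{\log(2w)}+\frac{\log(1/\varepsilon)}w\Big).$$
*Every output of the sampler lies in the support of $p$.*

**Why bisection reads $\log^2n$ bits.** Lemma 1 removes the cost of precision, but ordinary bisection also reveals too much. Take $n=2^h$. Under fair bits the increments $S_{2^j}-S_{2^{j-1}}$ are independent, with atoms of size $O(2^{-j/2})$. Since $p_n$ is at most $n+1$ times the uniform law, the vector $(S_1,S_2,S_4,\dots,S_{n/2})$ has atoms of size $2^{-\Omega(h^2)}$ under $p_n$. So if the bits read by $x_1$ determine this vector, an accurate sampler needs $\Omega(\log^2n)$ of them.

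**Lazy bisection.** We let the low-order digits wait. A node locates the prefix sum at its midpoint only within a window about one standard deviation wide. It also narrows the windows at its two endpoints. The widths are random, and they are chosen so that the prefix sums remain exactly independent and uniform in their windows. Each message then has bounded spread.

**Lemma 3 (lazy bisection; Appendix B).** *Let $p$ be symmetric and $h=\lceil\log n\rceil$. There is a binary network on a root and the nodes $(j,i)$, $0\le j<h$, $0\le i<2^j$, with the following properties. Its spanning tree joins the root to $(0,0)$ and joins $(j-1,\lfloor i/2\rfloor)$ to $(j,i)$.*

*(a) The root message lies in $\{0,\dots,n\}$. All other kernels have spread at most an absolute constant $\Gamma$.*

*(b) For each $t\in[n]$ there are an ancestor-closed set $A_t$, with at most nine nodes at each depth $j$, and a function $x_t$ of its messages. The string $(x_1,\dots,x_n)$ has law exactly $p$.*

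*Proof of Theorem 2.* Apply Lemma 1 to this network with $\Gamma_0=(n+1)^{1/5}$. Then $r$ is an absolute constant and
$$r_0\le\log(n+1)+5\log(1/\varepsilon)+16 .$$
The resulting string lies in the support of $p$, and its law is within $\varepsilon$ of $p$. Output $t$ reads only the labels in $A_t$, which have at most $r_0+9rh$ bits. If $w<2r$, using one bit of each cell proves the claim.

Otherwise put $b=\lfloor\log(w/r)\rfloor\ge1$. Cut the tree below the root into subtrees spanning $b$ consecutive depths. The labels of each subtree fit in one cell. If $A_t$ meets a subtree, it contains that subtree's top node. So $A_t$ meets at most nine subtrees in each band of depths, and output $t$ reads at most $\lceil r_0/w\rceil+9\lceil h/b\rceil$ cells. The bound follows from $b=\Omega(\log(2w))$ and $w\ge\log(2w)$. ∎

**What mixing cannot hide.** The converse shows that the probes must be distributed over many scales.

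**Theorem 4 (Appendix C).** *There are absolute constants $c>0$ and $n_0$ such that, for even $n\ge n_0$ and $1\le q\le c\log n/\log(2w)$, the law of every $(q,w)$-sampler is at distance at least $1-2n^{-1/4}$ from $p_n$.*

With so few probes, there is a scale $\kappa$ at which fixing far fewer than $n/\kappa$ input bits leaves half of the outputs dependent on only $O(\kappa)$ others. If the quota is still met with noticeable probability, the covariances of these outputs must cancel within their small neighbourhoods. A quadratic test detects this, with false-positive probability $e^{-\Omega(n/\kappa)}$. There are too few settings of the fixed bits for their mixture to escape the union of these tests.

**Corollary 5 (matched bounds).** *For even $n\ge4$, $w\ge1$ and $\varepsilon\in(0,1/2]$, with absolute constants,*
$$L_w(p_n,\varepsilon)=\Theta\Big(1+\frac{\log n}{\log(2w)}+\frac{\log(1/\varepsilon)}w\Big).$$

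*Proof.* Theorem 2 is the upper bound. A constant output has distance at least $5/6$, so $q\ge1$. Together with Theorem 4, this gives the first two terms. The second term absorbs the third if $\varepsilon>n^{-2}$.

Suppose $\varepsilon\le n^{-2}$. The event $x_1=x_2=1$ has target probability $(n-2)/(4(n-1))$, while its probability under the sampler is a multiple of $4^{-qw}$. The odd number $n-1\ge3$ is coprime to $n-2$, so the two probabilities differ by at least $4^{-qw}/(n-1)$. Hence $4^{qw}\ge1/(n\varepsilon)\ge\varepsilon^{-1/2}$. ∎

## 4. Beyond the main bound: two extensions

### 4.1 Forward KL: a rare floor

As in Wu (2026, §4.1), a rarely used branch converts total variation into forward KL. Our branch outputs fair bits, so it introduces a little leakage.

**Corollary 6.** *For every symmetric $p$ and $\varepsilon\in(0,1/2]$, some sampler of locality $O(\log(n/\varepsilon))$ has a law $Q$ with $\mathrm{KL}(p\|Q)\le\varepsilon$.*

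*Proof.* Let $\delta\le1/2$ be a power of two. Run the sampler of Theorem 2 at error $\delta$, except that we output fresh fair bits when $\log(1/\delta)$ further shared bits all vanish. Then $\mathrm{TV}(p,Q)\le2\delta$ and $p/Q\le2^n/\delta$.

Where $p\le2Q$, we have $p\ln(p/Q)\le2(p-Q)_+$. Elsewhere $p\le2(p-Q)$. Therefore $\mathrm{KL}(p\|Q)\le4\delta\ln(2^n/\delta)$. This is at most $\varepsilon$ for some $\delta$ with $\log(1/\delta)=O(\log(n/\varepsilon))$. ∎

### 4.2 Markov chains: no symmetry

**Corollary 7.** *A Markov chain $X_0,\dots,X_n$ on $s$ states, not necessarily time-homogeneous, can be sampled within distance $\varepsilon\le1/2$ so that each $X_t$ reads $O(\log n\cdot\log(2s)+\log(1/\varepsilon))$ fixed bits.*

*Proof.* Let the root send $(X_0,X_n)$. Let each node of a bisection tree send the state at its midpoint, given the states at its endpoints. These were sent by its tree ancestors, which we take as its parents. Apply Lemma 1 with $\Gamma_0=s^{2/5}$ and $\Gamma=s^{1/5}$. ∎

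For example, a uniform word of length $n$ in a fixed regular language has locality $O(\log(n/\varepsilon))$. Here the state is that of a deterministic automaton together with the last letter.

## 5. Scope, limits and what the result shows

The tables in Lemma 1 are chosen at random, so the sampler is not explicit. We count probes and do not optimize constants. The converse concerns fixed probes and the balanced slice; other symmetric laws can be much easier. Weighted slices and larger alphabets are not treated.

The second logarithm in recursive bisection comes from revealing exact counts early and from demanding accuracy before the labels are discarded. Neither is needed for an accurate output law.

## Guide to the appendices

Letters introduced in an appendix are local to it, and $C$ denotes absolute constants.

| Statement | Proof | Key step |
|---|---|---|
| Lemma 1 | Appendix A | two runs share table entries only on a rooted subtree |
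| Lemma 3 | Appendix B | the hypergeometric kernel is a mixture of dyadic boxes |
| Theorem 4 | Appendix C | sparse covariance rows with small sums force a spectral defect |

## Appendix A. Proof of Lemma 1

*Step 1 (random tables).* Visit the nodes in topological order. For each value of $u_{A(v)}$, the earlier tables determine the messages of the parents of $v$. Draw the entry $Z_v(u_{A(v)})$ from the corresponding kernel. Given the earlier tables, draw all entries of this table independently.

For every label vector $u$, the messages $Z(u)$ lie in $\operatorname{supp}P$. For fixed $u$ they have law $P$. Thus $Q(z)=\Pr_u[Z(u)=z]$ has mean $P(z)$ over the tables.

*Step 2 (two runs).* For label vectors $u,u'$, let
$$T(u,u')=\{v:u_{A(v)}=u'_{A(v)}\}.$$
This set is ancestor-closed. For any ancestor-closed $T$, the marginal of $P$ on $T$ is $P(z_T)=\prod_{v\in T}P_v(z_v\mid z_{\mathrm{pa}(v)})$.

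At nodes in $T=T(u,u')$ the two runs use the same entry. At every other node they use distinct entries. Revealing the tables in order gives, whenever $P(z)>0$,
$$\Pr[Z(u)=Z(u')=z]=\frac{P(z)^2}{P(z_T)}.$$

Let $r(T)$ be the total label length on $T$. Independent uniform $u,u'$ satisfy $T(u,u')=T$ with probability at most $2^{-r(T)}$. The empty set contributes at most $P(z)^2$ to $\mathbb EQ(z)^2$. Hence
$$\operatorname{Var}Q(z)\le P(z)^2V(z),\qquad V(z)=\sum_{T\ne\varnothing}\frac{2^{-r(T)}}{P(z_T)},$$
where $T$ ranges over ancestor-closed sets.

*Step 3 (a fractional moment).* We have
$$\mathbb E\,(P(z)-Q(z))_+\le P(z)\min\{1,V(z)^{1/2}\}\le P(z)V(z)^{1/5}.$$
Sum over $z$ and use the subadditivity of $t\mapsto t^{1/5}$:
$$\mathbb E\,\mathrm{TV}(P,Q)\le\sum_{T\ne\varnothing}2^{-r(T)/5}\sum_{z_T}P(z_T)^{4/5}.$$
Summing out the messages in reverse topological order bounds the inner sum by $\Gamma_0\Gamma^{|T|-1}$.

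*Step 4 (counting).* A nonempty ancestor-closed set is a subtree of the spanning tree containing the root. There are at most $4^t$ such subtrees with $t$ nodes, since each is encoded by recording which children of each visited node are present. Therefore
$$\mathbb E\,\mathrm{TV}(P,Q)\le\Gamma_02^{-r_0/5}\sum_{t\ge1}4^t\big(\Gamma2^{-r/5}\big)^{t-1}\le8\Gamma_02^{-r_0/5}\le\varepsilon.$$
Some choice of tables meets this bound. ∎

## Appendix B. Proof of Lemma 3

We generate the messages from a true sample $x\sim p$. We then show that they form a network and determine $x$.

### B.1 Nodes and windows

Put $t_{j,i}=\lfloor in/2^j\rfloor$. Node $(j,i)$ has endpoints $a=t_{j,i}$ and $b=t_{j,i+1}$, and midpoint $m=t_{j+1,2i+1}$. Write
$$L=b-a,\qquad L_1=m-a,\qquad L_2=b-m .$$
Then $L\ge1$ and $|L_1-L_2|\le1$. The case $L=1$ occurs only at depth $h-1$; such a node sends a constant message and does nothing. For every other node, $\alpha=L_1/L\in[1/3,2/3]$.

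Process the root first and then the depths in increasing order. Within a depth, process even indices before odd ones.

We maintain a set of *cut points*. Each cut point $t$ has a *window* $J_t$, which is a dyadic interval of integers $\{g2^\ell,\dots,(g+1)2^\ell-1\}$. The root sends $S_n$ and creates the cut points $0,n$, with windows $\{0\},\{S_n\}$.

The *slack* of a pair of windows $(J,J')$ at length $L$ is
$$D=\min_{s\in J,\ s'\in J'}\ \min\{s'-s,\ L-(s'-s)\}.$$
The pair is *admissible* if $D\ge0$ and $|J|,|J'|\le\max\{1,\sqrt D\}$. Shrinking either window preserves admissibility.

We keep two invariants, both true after the root:

- **(I1)** Given the messages so far, the sums $S_t$ at the cut points are independent and uniform in their windows.
- **(I2)** The windows of consecutive cut points $a<b$ are admissible at length $b-a$.

### B.2 One node

When a node is processed, its endpoints are consecutive cut points. Given the sums at all cut points, the part of $x$ between $a$ and $b$ is uniform with its prescribed weight. Earlier messages are randomized functions of those sums. So, conditionally on the sums and the messages, $S_m$ has the hypergeometric law
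$$K(s_a,s_m,s_b)=\binom{L_1}{s_m-s_a}\binom{L_2}{s_b-s_m}\Big/\binom L{s_b-s_a}.$$

Partition $J_a\times\mathbb Z\times J_b$ into *level-$\ell$ boxes* by intersecting it with the dyadic cubes of side $2^\ell$. A box $J_a'\times J_m'\times J_b'$ is *good* if $(J_a',J_m')$ is admissible at length $L_1$ and $(J_m',J_b')$ is admissible at length $L_2$.

On a good level-$\ell$ box, let $K_\ell$ be the minimum of $K$ over that box. On other boxes let $K_\ell=0$. Sub-boxes of good boxes are good, and so is every single point with $K>0$. Hence
$$K=K_0\ge K_1\ge\cdots,$$
and $K_\ell=0$ for large $\ell$. The difference $K_\ell-K_{\ell+1}$ has a constant value $\gamma(\ell,B)$ on each level-$\ell$ box $B$.

The node picks $\ell$ with probability $(K_\ell-K_{\ell+1})/K$, evaluated at $(S_a,S_m,S_b)$. It sends $(\ell,B)$, where $B$ is the level-$\ell$ box containing this point. It adds the cut point $m$, and takes the three sides of $B$ as the windows of $a,m,b$. The box is good, so (I2) is preserved.

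Condition on the earlier messages. The probability of the message $(\ell,B)$, together with prescribed values $s_t$ at the old cut points and at $m$, is
$$\gamma(\ell,B)\,\mathbf 1\{(s_a,s_m,s_b)\in B\}\prod_{t\text{ old}}\frac{\mathbf 1\{s_t\in J_t\}}{|J_t|}.$$
This is constant on the product of the new windows and zero elsewhere, so (I1) is preserved. Summing over the values gives
$$\Pr[(\ell,B)\mid\text{earlier messages}]=\frac{\gamma(\ell,B)\,|B|}{|J_a|\,|J_b|}.\tag{1}$$
The right side depends on the past only through $J_a$ and $J_b$.

At the end, every integer in $[0,n]$ is a cut point. Admissibility at length one forces singleton windows. The messages therefore determine every $S_t$, and hence $x$.

### B.3 Ancestors

The parent of $(0,0)$ is the root. For $j\ge1$, give $(j,i)$ the following parents, omitting indices out of range:

- the nodes $(j-1,i')$ with $|i'-\lfloor i/2\rfloor|\le1$;
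- if $i$ is odd, the nodes $(j,i-1)$ and $(j,i+1)$.

The current window of a cut point is recorded in the last message that set it. Each endpoint of $(j,i)$ had its window set at depth $j-1$, and possibly again by an even neighbour at depth $j$. All these nodes are parents. So (1) defines a binary network whose law is that of the messages. At parent values that never occur, take the kernel to be a point mass.

Given $t$, choose $i$ such that the interval of $(h-1,i)$ contains $[t-1,t]$. Let $A_t$ be the ancestor closure of the nodes $(h-1,i')$ with $|i'-i|\le1$. Its messages determine the final windows of $t-1$ and $t$, and hence $x_t$.

At depth $h-1$, the indices in $A_t$ are within two of $i$. Suppose that those at depth $j$ are within four of some $c$. Their parents at depth $j-1$ are within three of $\lfloor c/2\rfloor$. Parents within that depth add at most one more step, because even nodes have none. By induction, $A_t$ has at most nine nodes at each depth. This proves (b).

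### B.4 The spread

Fix admissible windows $J_a,J_b$ with slack $D$, and put $\sigma=\max\{1,\sqrt D\}$. For a point $(s_a,s_m,s_b)$ define
$$d=s_b-s_a,\qquad e=s_m-s_a-\alpha d,\qquad y=1+|e|/\sigma .$$
The windows have width at most $\sigma$, so
$$D\le\min\{d,L-d\}\le D+2\sigma\le3\sigma^2 .$$
Given the endpoints, $e$ has mean zero and variance $\alpha(1-\alpha)d(L-d)/(L-1)\le2\sigma^2$. Thus
$$\mathbb Ey^2\le6.\tag{2}$$

*Step 1 (small boxes lose little mass).* We claim that at every point, with $\lambda=2^\ell$,
$$K-K_\ell\le\frac{72\lambda y}{\sigma}\,K.\tag{3}$$
This is immediate unless $72\lambda y<\sigma$, so assume that inequality. Then $\sigma^2=D$. Keep $y$ fixed at its value for the given point.

Across the level-$\ell$ box of this point, $e$ changes by at most $2(\lambda-1)$. So everywhere in the box,
$$|e|+1\le y\sigma\le D/72 .$$
The numbers of ones and zeros in the two halves are
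$$\alpha d+e,\qquad\alpha(L-d)-e,\qquad(1-\alpha)d-e,\qquad(1-\alpha)(L-d)+e .$$
Each is at least $D/4$. Since $\lambda\le\sigma/2$, the box is good.

Regard $K$ as a function of $k_1=s_m-s_a$ and $k_2=s_b-s_m$. At any point of the box,
$$\frac{K(k_1+1,k_2)}{K(k_1,k_2)}=\frac{(L_1-k_1)(d+1)}{(k_1+1)(L-d)}=\frac{1-\dfrac e{\alpha(L-d)}}{1+\dfrac{e+1-\alpha}{\alpha(d+1)}}.$$
Both perturbations have absolute value at most $3y/\sigma<1/2$. The logarithm of this ratio is therefore at most $12y/\sigma$ in absolute value. By symmetry, the same holds for an increase in $k_2$.

A unit step inside the box multiplies $K$ by one such ratio, its reciprocal, or a quotient of two of them. So it changes $\ln K$ by at most $24y/\sigma$. Any two points of the box are joined within it by fewer than $3\lambda$ steps. Hence $K_\ell\ge K\exp(-72\lambda y/\sigma)$, which gives (3).

*Step 2 (levels and shells).* At a point with $K>0$, we have $\min\{k_1,L_1-k_1\}\le\min\{d,L-d\}\le3\sigma^2$. A box that is sent is good and has middle side $\lambda$. So only levels with $\lambda\le2\sigma$ occur.

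For $g\ge0$, let *shell* $g$ be the event $2^g\le y<2^{g+1}$. By (2), and by (3) at level $\ell+1$,
$$\Pr[\text{level }\ell,\text{ shell }g]\le\frac{288\lambda2^g}\sigma\cdot6\cdot4^{-g}\le C\,\frac\lambda\sigma\,2^{-g}.\tag{4}$$

At level $\ell$, each endpoint window splits into at most $2\sigma/\lambda$ parts. In shell $g$, the value $s_m=(1-\alpha)s_a+\alpha s_b+e$ lies in a fixed interval of length at most $5\cdot2^g\sigma$. So at most $C2^g(\sigma/\lambda)^3$ level-$\ell$ boxes meet the shell.

*Step 3 (summation).* By Hölder's inequality, $N$ masses with total $\mu$ have $4/5$-th powers summing to at most $N^{1/5}\mu^{4/5}$. Split each message probability over the shells, and use subadditivity and (4). The spread is at most
$$C\sum_{\lambda=2^\ell\le2\sigma}\ \sum_{g\ge0}\Big(2^g\frac{\sigma^3}{\lambda^3}\Big)^{1/5}\Big(\frac\lambda\sigma2^{-g}\Big)^{4/5}=C\sum_{\lambda=2^\ell\le2\sigma}\Big(\frac\lambda\sigma\Big)^{1/5}\sum_{g\ge0}2^{-3g/5}.$$
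Both geometric sums are bounded by absolute constants. This proves (a). ∎

## Appendix C. Proof of Theorem 4

Write the outputs as $Y_i\in\{\pm1\}$, so that the slice is the event $S:=\sum_iY_i=0$. Throughout, $n$ is sufficiently large. We use three classical inequalities.

- **Kolmogorov–Rogozin** (Rogozin, 1961). For independent integer variables $X_i$ with largest atoms $\pi_i$, every atom of $\sum_iX_i$ is at most $C(\sum_i(1-\pi_i))^{-1/2}$.
- **Hanson–Wright** (Rudelson and Vershynin, 2013, Thm. 1.1). There is an absolute $c_0>0$ such that, for $y$ uniform on $\{\pm1\}^n$,
$$\Pr\big[|y^\top By-\operatorname{tr}B|\ge t\big]\le2\exp\big(-c_0\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$
- **Efron–Stein.** A function $f$ of independent inputs has $\operatorname{Var}f\le\frac12\sum_j\mathbb E(f-f^{(j)})^2$, where $f^{(j)}$ has input $j$ resampled.

Set $\eta=\min\{1,c_0/820\}$ and $c=1/(400(\log(1/\eta)+5))$. The hypothesis then gives
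$$q(\log(w/\eta)+5)\le\frac{\log n}{400},\qquad 2w\le n^c .$$

### C.1 Choosing a scale

The *degree* of a cell is the number of outputs that read it. Given a threshold $D$, call a cell *heavy* if its degree exceeds $D$, and *light* otherwise. Let $H(D)$ count the heavy cells. Let $\kappa_i(D)$ be the sum of the degrees of the light cells read by output $i$.

Let $D$ range over the powers of two in $[n^{1/100},n^{1/50}]$. There are at least $(\log n)/200$ of them. The degrees sum to at most $qn$, so $\sum_DD\,H(D)\le2qn$. With $\delta=\eta/w$, we also have
$$\sum_D\mathbf 1\{\kappa_i(D)>\delta D\}\le\sum_{\xi\text{ read by }i}\ \sum_{D\ge\deg\xi}\min\Big\{1,\frac{\deg\xi}{\delta D}\Big\}\le q\big(\log(1/\delta)+3\big).$$
Averaging gives a threshold with
$$D\,H(D)+\#\{i:\kappa_i(D)>\delta D\}\le n/2 .$$

Fix this threshold and put $\kappa=\delta D$, so that $1\le\kappa\le D$. Two facts follow.

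1. The heavy cells have at most $2^{wn/D}=2^{\eta n/\kappa}$ assignments.
2. At least $n/2$ outputs have $\kappa_i(D)\le\kappa$.

Call the conditional output law under one assignment a *component*. Call it *live* if it gives $S=0$ probability at least $\beta=n^{-1/4}$. In C.2 and C.3 we work in a fixed live component, with covariance matrix $\Sigma$.

### C.2 Most covariance rows nearly sum to zero

Join two outputs if they share a light cell. Closed neighbourhoods $N[i]$ have size at most $\Delta=qD+1$. Colour the outputs with $\Delta^2$ colours so that outputs within distance two receive different colours, and fix one colour class.

Condition on the cells read by no member of the class. Then $S$ is a constant plus the independent sums $X_i=\sum_{i'\in N[i]}Y_{i'}$, one for each member $i$. Let $X_i'$ result from resampling the light cells of $i$. Let $a_i$ be the conditional probability that $X_i\ne X_i'$, and put $A=\sum_ia_i$.

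If $\pi_i$ is the largest conditional atom of $X_i$, then $a_i\le2(1-\pi_i)$. By Kolmogorov–Rogozin, the conditional probability of $S=0$ is at most $C/\sqrt A$.

Each $a_i\in[0,1]$ depends only on cells read by $N[i]$. Thus $a_i$ and $a_{i'}$ are independent at distance greater than three, and $\operatorname{Var}A\le\Delta^3\,\mathbb EA$. Splitting on whether $A\ge\mathbb EA/2$ gives
$$\beta\le\frac C{\sqrt{\mathbb EA}}+\frac{4\Delta^3}{\mathbb EA},\qquad\text{so}\qquad\mathbb EA\le\frac{C\Delta^3}{\beta^2}.$$

After the light cells of $i$ are resampled, the total is $S-X_i+X_i'$. It has the law of $S$ and is independent of $Y_i$. Hence
$$|\operatorname{Cov}(Y_i,S)|=|\mathbb E\,Y_i(X_i-X_i')|\le2\Delta\,\mathbb Ea_i .$$
Summing over all classes yields
$$\sum_i|\operatorname{Cov}(Y_i,S)|\le C\Delta^6/\beta^2=o(n).$$

Row $i$ of $\Sigma$ is supported on $N[i]$ and sums to $\operatorname{Cov}(Y_i,S)$. So there is a set $I$ of at least $n/3$ rows with sums of absolute value at most $1/2$. Each is supported on at most $s=2\kappa$ positions, including the diagonal.

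### C.3 A spectral defect

For a positive semidefinite matrix $M$ with eigenvalues $\lambda_j$, define
$$\Phi(M)=\sum_j\min\{(\lambda_j-1)^2,\ |\lambda_j-1|\}.$$
We show that $\Phi:=\Phi(\Sigma)\ge|I|/(34s)$.

Write $\Sigma-\mathrm{Id}=E+R$, where $E$ and $R$ apply the functions $\min\{\lambda-1,1\}$ and $(\lambda-2)_+$ to the eigenvalues of $\Sigma$. Then
$$\|E\|_F^2\le\Phi,\qquad\operatorname{tr}R\le\Phi,\qquad0\preceq R\preceq\Sigma .$$

Let $I'$ consist of those $i\in I$ with $\|Ee_i\|^2\le1/s$ and $R_{ii}\le1/s$. Then $|I'|\ge|I|-2s\Phi$. Let $\Pi$ be the coordinate projection onto $I'$.

For $i,i'\in I'$, positivity gives $|R_{ii'}|\le1/s$. Summing over the at most $s$ positions in its support, each row of $\Pi\Sigma\Pi$ has absolute sum at most
$$1+\sqrt s\cdot s^{-1/2}+s\cdot s^{-1}=3.$$
Hence $\|\Pi R\Pi\|\le\|\Pi\Sigma\Pi\|\le3$, and
$$\sum_{i\in I'}\|Re_i\|^2=\operatorname{tr}\big(R^{1/2}\Pi R^{1/2}R\big)\le\|\Pi R\Pi\|\operatorname{tr}R\le3\Phi .$$

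For $i\in I$, row $i$ of $\Sigma-\mathrm{Id}$ has at most $s$ nonzero entries, and its sum has absolute value at least $1/2$. Its squared norm is therefore at least $1/(4s)$. Consequently
$$\frac{|I|-2s\Phi}{4s}\le\sum_{i\in I'}\|(E+R)e_i\|^2\le8\Phi,$$
which gives $\Phi\ge|I|/(34s)\ge n/(204\kappa)$.

The second-moment matrix $G=\mathbb E\,YY^\top$ is $\Sigma$ plus a positive semidefinite matrix of rank at most one. In decreasing order, its eigenvalues $\gamma_j$ satisfy $\gamma_j\ge\lambda_j\ge\gamma_{j+1}$. Match each $\lambda_j\ge1$ with $\gamma_j$, and each $\lambda_j<1$ with $\gamma_{j+1}$. This loses at most one term of $\Phi$, of size at most one. Thus
$$\Phi(G)\ge\Phi(\Sigma)-1\ge\frac n{205\kappa}.\tag{5}$$

### C.4 One test set for all components

For a live component, let $B$ apply $\min\{\gamma-1,1\}$ to the eigenvalues of $G$, and put
$$\tau(y)=y^\top By-\operatorname{tr}B .$$
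Then $\|B\|\le1$, $\|B\|_F^2\le\Phi(G)$ and $\mathbb E\tau(Y)=\Phi(G)$. By Hanson–Wright and (5), the set $\{\tau\ge\Phi(G)/2\}$ has uniform measure at most
$$2e^{-c_0\Phi(G)/4}\le2e^{-\eta n/\kappa}.$$

The component itself is concentrated on this set. Resampling a light cell changes $Y$ to $Y'$ only on that cell's set $O$ of readers, where $|O|\le D$. Since $\tau(Y')-\tau(Y)=(Y'-Y)^\top B(Y+Y')$,
$$\mathbb E(\tau(Y')-\tau(Y))^2\le16D\,\mathbb E\sum_{i\in O}(BY)_i^2 .$$
Each output reads at most $q$ cells, and $\|BY\|^2\le n$. So Efron–Stein gives $\operatorname{Var}\tau(Y)\le8qDn$. By Chebyshev's inequality and (5),
$$\Pr[\tau(Y)<\Phi(G)/2]\le CqD^3/n\le\beta .$$

Let $\mathcal E$ be the union of these test sets over all live components. Since $p_n$ is at most $n+1$ times the uniform law, and $n/\kappa\ge n^{0.98}$,
$$p_n(\mathcal E)\le2(n+1)(2/e)^{\eta n/\kappa}\le1/n .$$

Every component, live or not, gives $\{S=0\}\setminus\mathcal E$ probability at most $\beta$. So does their mixture, which is the sampler's law. The target gives this set probability at least $1-1/n$. The distance is therefore at least $1-1/n-\beta\ge1-2n^{-1/4}$. ∎
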